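\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]

\title{\bf On an Energy Identity for Flow Matching Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching (FM) generates a sample by moving a random source point along an ODE.
Lim showed that, for empirical rectified flow with a Gaussian source, the instantaneous
and integrated kinetic energies of this motion have exponential upper tails. In this
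note, we obtain that theorem by squaring the ODE. The square is the kinetic energy plus
a total derivative, so one integration and Markov's inequality complete the proof. No
Gr\"onwall-type estimate or chi-squared deviation lemma is needed, and the decay rate
for the integrated energy no longer vanishes as the horizon approaches one. The same
identity gives matching lower bounds. It determines the exact tail exponents for
Gaussian and Student-$t$ sources, with or without a variance floor, both for the ODE
and for its forward Euler discretization.
\end{abstract}

\section{Introduction}

A generative model turns draws from a simple source distribution into draws that
resemble a given dataset. Flow matching (FM) \cite{lipman} and rectified flow
\cite{liu} do this with an ODE whose velocity field is fitted by regression. When the
target is the empirical measure of the data, the regression has a closed-form solution
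\cite{liu,bertrand}, and one can ask directly how much kinetic energy the resulting
empirical flow matching (EFM) sampler spends on a trajectory.

The main theorem of Lim \cite[Theorem~5.7, ``Empirical setting, Gaussian source'']{lim}
says that large energies are exponentially unlikely when the source is Gaussian. Its
proof reaches the energy indirectly, in five steps:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
    \item bound the velocity field by an affine function of $\|z\|$;
    \item deduce a differential inequality for the norm of the trajectory, away from
    its zeros;
    \item solve this inequality with an integrating factor;
    \item substitute the solution into (i), square, and integrate in time again;
    \item apply a chi-squared deviation lemma, obtained from an optimized Chernoff
    bound and valid beyond a threshold.
\end{enumerate}

We start instead from the observation that the energy is already a term in the square
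of the ODE. A trajectory satisfies $z_t+(1-t)\dot z_t=\bar x_t$, where $\bar x_t$ is a
weighted average of the data, and therefore
\[
    \|\dot z_t\|^2+\frac{d}{dt}\,\frac{\|z_t\|^2}{1-t}
    =\frac{\|\bar x_t\|^2}{(1-t)^2}.
\]
The right-hand side is bounded in terms of the data, wherever the trajectory is. There
is thus no differential inequality to solve, and integrating once bounds the
accumulated energy and the position together.

This note makes two contributions.
\begin{itemize}[leftmargin=2em]
    \item We prove Lim's theorem from this identity in a few lines
    (Theorem~\ref{thm:main}). The proof uses no auxiliary lemma, gives bounds at every
    energy level, and also recovers the explicit constants of \cite{lim}.
    \item Applying the identity after subtracting the straight-line motion of the
    source point, we obtain two-sided bounds (Proposition~\ref{prop:two}) and exact tail
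    exponents (Corollary~\ref{cor:exact}). These cover the Euler samplers simulated in
    \cite{lim}, where only upper bounds in continuous time are proved for EFM.
\end{itemize}
Completing a square up to a total derivative is a classical device in the calculus of
variations and in linear-quadratic control \cite{liberzon}. What we add is its use on
the sampling ODE, where it replaces the trajectory estimates (i)--(iv).

Throughout, the dataset $\mathcal D_N=\{x^{(1)},\dots,x^{(N)}\}\subset\R^d$ is fixed and
$M:=\max_i\|x^{(i)}\|$. The only randomness is the source point $X_0$, so $\PP$ stands
for $\PP(\,\cdot\mid\mathcal D_N)$. Related work and all proofs are in the appendix.

\section{Empirical Flow Matching Samplers}
\label{sec:setting}

Given a velocity field $v$ and a horizon $T\le1$, the sampler draws $X_0\sim p_0$ and
solves $\dot z_t=v(t,z_t)$, $z_0=X_0$. As in \cite{lim}, we assume that this ODE is well
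posed on $[0,T]$. The velocity along the trajectory and the instantaneous and integrated
kinetic energies are
\[
    V_t:=v(t,z_t),\qquad K_t:=\|V_t\|^2,\qquad E_t:=\int_0^tK_s\,ds.
\]
In each example below, the weights $w_i(t,z)$ are nonnegative and sum to one. Our
estimates use nothing else about them.

\begin{example}[Empirical Rectified Flow]
\label{ex:rf}
For $p_0=\mathcal N(0,I_d)$ and $T<1$, the velocity field is
\[
    v(t,z)=\sum_{i=1}^Nw_i(t,z)\,\frac{x^{(i)}-z}{1-t},
    \qquad
    w_i(t,z)\propto\exp\!\left(-\frac{\|z-tx^{(i)}\|^2}{2(1-t)^2}\right).
\]
It is smooth on $[0,T]\times\R^d$, and so are the trajectories. With
$\bar x_t:=\sum_iw_i(t,z_t)x^{(i)}$, the ODE reads
\begin{equation}
\label{eq:ode}
    z_t+(1-t)\dot z_t=\bar x_t,\qquad\|\bar x_t\|\le M.
\end{equation}
\end{example}

\begin{example}[Variance Floor, General Source, and Euler Steps]
\label{ex:floor}
Let $\sigma_{\min}\in[0,1)$, $\kappa:=1-\sigma_{\min}$ and $\sigma_t:=1-\kappa t$, and let
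$T\in(0,1]$ satisfy $\sigma_T>0$. For a positive source density $p_0$, take
\[
    v(t,z)=\sum_{i=1}^Nw_i(t,z)\,\frac{x^{(i)}-\kappa z}{\sigma_t},
    \qquad
    w_i(t,z)\propto p_0\!\left(\frac{z-tx^{(i)}}{\sigma_t}\right).
\]
Example~\ref{ex:rf} is the Gaussian case with $\kappa=1$. The \emph{Euler sampler} on a
grid $0=t_0<\dots<t_n=T$ is the continuous polygon starting at $X_0$ with velocity
$V_t:=v(t_k,z_{t_k})$ on $[t_k,t_{k+1})$; we set $V_T:=v(T,z_T)$. Its integrated energy is
the left-endpoint sum
\[
    E_T=\sum_{k=0}^{n-1}(t_{k+1}-t_k)\,\|v(t_k,z_{t_k})\|^2,
\]
which is the quantity recorded in the EFM experiments of \cite{lim}.
\end{example}

\begin{example}[Empirical Affine Flows]
\label{ex:affine}
General affine conditional paths lead to fields
\[
    v(t,z)=\sum_{i=1}^Nw_i(t,z)\bigl(a_t(x^{(i)})z+b_t(x^{(i)})\bigr),
\]
with scalar $a_t$ and vector $b_t$. We assume $|a_t(x^{(i)})|\le A_{\max}$ and
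$\|b_t(x^{(i)})\|\le B_{\max}$ for all $i$ and all $t\in[0,T]$.
\end{example}

\section{Kinetic Energy Tails of EFM Samplers}
\label{sec:results}

\subsection{Upper Tails for a Gaussian Source}

Lim's theorem concerns Example~\ref{ex:rf}. It asserts that
$\PP(K_t\ge u)\le C_te^{-c_tu}$ for $u\ge U_t$ and $\PP(E_T\ge u)\le C_Te^{-c_Tu}$ for
$u\ge U_T$, where the positive constants and the thresholds depend only on $d$, $M$ and
the indicated time. We prove it with both thresholds equal to zero.

\begin{theorem}[Lim's theorem, in explicit form]
\label{thm:main}
Consider Example~\ref{ex:rf} and let $0\le t\le T<1$. Every trajectory satisfies
\begin{equation}
\label{eq:path}
    K_t\le\frac{2}{1-t}\left(\|X_0\|^2+\frac{1+t}{1-t}\,M^2\right),
    \qquad
    E_T\le\|X_0\|^2+\frac{T}{1-T}\,M^2.
\end{equation}
Consequently, for $X_0\sim\mathcal N(0,I_d)$ and every $u\ge0$:
\begin{itemize}
    \item[(a)] $\displaystyle
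    \PP(K_t\ge u)\le2^{d/2}\exp\!\left(\frac{(1+t)M^2}{4(1-t)}\right)e^{-(1-t)u/8}$;
    \item[(b)] $\displaystyle
    \PP(E_T\ge u)\le2^{d/2}\exp\!\left(\frac{TM^2}{4(1-T)}\right)e^{-u/4}$.
\end{itemize}
\end{theorem}

The rates obtained in \cite{lim} are $c_t=(1-t)^4/32$ and
$c_T=\frac{3}{32}\bigl((1-T)^{-3}-1\bigr)^{-1}$. At $T=0.97$ the latter is about
$2.5\times10^{-6}$, compared with $1/4$ above. The loss comes from step (i), which
discards the sign of the term $-z/(1-t)$ and so treats a contraction as an expansion.
Steps (ii) and (iii) are then needed to control that expansion. Squaring keeps the sign,
which is why the shorter argument also gives the better rate near the terminal time.

\begin{remark}
The explicit constants in \cite{lim} are read off from the inequality
$K_t\le2(1-t)^{-4}(\|X_0\|^2+M^2)$, its time integral, and the bound
$\PP(\|X_0\|^2\ge s)\le e^{-s/16}$ for $s\ge2d$. The first follows from \eqref{eq:path},
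since $(1+t)(1-t)^2\le1$. The last follows from \eqref{eq:markov} below, since
$\frac12\log2<\frac38$. So those constants, including the dimension-free prefactor, are
recovered as well.
\end{remark}

\subsection{Matching Lower Bounds}

Equation~\eqref{eq:ode} is unchanged when the straight line $(1-t)X_0$ is subtracted from
$z_t$. The difference starts at the origin, so the identity bounds its energy without
reference to $X_0$. This gives estimates in both directions, which we state in the
generality of Example~\ref{ex:floor}.

\begin{proposition}[Two-sided energy bounds]
\label{prop:two}
In Example~\ref{ex:floor}, every trajectory of the ODE sampler, and of the Euler sampler
on any grid, satisfies, for all $t\in[0,T]$,
\[
    \Bigl|\sqrt{K_t}-\kappa\|X_0\|\Bigr|\le\frac{2M}{\sigma_t},
    \qquad
    \Bigl|\sqrt{E_T}-\kappa\sqrt T\,\|X_0\|\Bigr|\le M\sqrt{\frac{T}{\sigma_T}}.
\]
\end{proposition}

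The data can therefore shift the square root of either energy only by a bounded amount,
and the tail exponents do not depend on the data.

\begin{corollary}[Exact tail exponents]
\label{cor:exact}
In the setting of Proposition~\ref{prop:two}, the following hold as $u\to\infty$.
\begin{itemize}
    \item[(a)] If $X_0\sim\mathcal N(0,I_d)$, then
    \[
        \log\PP(K_t\ge u)\sim-\frac{u}{2\kappa^2},
        \qquad
        \log\PP(E_T\ge u)\sim-\frac{u}{2\kappa^2T}.
    \]
    \item[(b)] If $\PP(\|X_0\|\ge s)\sim c\,s^{-\alpha}$ as $s\to\infty$, with $c,\alpha>0$,
    then
    \[
        \PP(K_t\ge u)\sim c\left(\frac{\kappa^2}{u}\right)^{\alpha/2},
        \qquad
        \PP(E_T\ge u)\sim c\left(\frac{\kappa^2T}{u}\right)^{\alpha/2}.
    \]
    The same holds with $\asymp$ (equality up to constant factors) in place of $\sim$
    in both hypothesis and conclusion.
\end{itemize}
\end{corollary}

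A source with Student-$t_\nu$ coordinates has $\PP(\|X_0\|\ge s)\asymp s^{-\nu}$, so (b)
gives $\PP(E_T\ge u)\asymp u^{-\nu/2}$. In \cite{lim} this exponent is derived for a single
affine ODE and serves only as a benchmark for the nonlinear sampler. The corollary shows
that it is the true exponent of that sampler.

\subsection{General Affine Flows}

For completeness, we also prove the companion polynomial bound
\cite[Theorem~5.8]{lim}. Here the coefficients may have either sign, so the flow can
really expand. Our proof is a condensed form of Lim's Gr\"onwall argument, and we claim
no new idea in it.

\begin{proposition}[Lim's polynomial upper bound]
\label{prop:affine}
In Example~\ref{ex:affine}, suppose that $\PP(\|X_0\|\ge s)\le C_\alpha s^{-\alpha}$ for all
$s\ge1$. Put $L:=1+A_{\max}+B_{\max}$ and $\Lambda:=L^2e^{2LT}$. Then, for all $t\in[0,T]$
and $u\ge2\Lambda$, both $\PP(K_t\ge u)$ and $\PP(E_T\ge u)$ are at most
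$C_\alpha(2\Lambda/u)^{\alpha/2}$.
\end{proposition}

\section{Conclusion}

The exponential energy tails of empirical rectified flow follow from expanding one
square. The same expansion shows that the square root of the energy equals a multiple of
$\|X_0\|$ up to a bounded error, so the source determines the tails from below as well as
from above. Since only the bound $\|\bar x_t\|\le M$ enters, the estimates also apply when
$\bar x_t$ is the output of a learned denoiser with values in a ball of radius $M$.

{\bf Limitations.} Without a variance floor, our bounds degenerate as $T\to1$, as do
those of \cite{lim}; for $E_T$ only the prefactor does so. Corollary~\ref{cor:exact} is
asymptotic at a fixed dataset and horizon, and it may take very large $u$ to become
visible when $\sigma_T$ is small. We do not prove lower bounds for general affine flows,
and we do not revisit the results of \cite{lim} on gradient structure and flux
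equivalence.

\appendix
\section*{Appendix}

App.~\ref{app:related} compares our argument with earlier work. App.~\ref{app:proofs}
contains the proofs, none of which relies on the works cited.

\section{Related Work}
\label{app:related}

\noindent{\bf Kinetic energy of FM samplers.}
The upper-tail theorems reproved here are due to Lim \cite{lim}, as is the plan of
bounding the energy by a function of $\|X_0\|$ along each trajectory. We know of no other
published proof of them. Li et al.~\cite{li} use the integrated energy as a per-sample
diagnostic and relate it to local data density and to memorization.

\noindent{\bf Geometry of individual trajectories.}
Writing the velocity through the posterior mean $\bar x_t$ is standard. Wan et
al.~\cite{wan} use it to show that trajectories are attracted to the convex hull of the
data, and Cai, Su and Wang \cite{cai} prove versions for the unscaled ODE and for Euler
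steps. Their estimates give $\|z_t\|\le(1-t)\|X_0\|+tM$. So does the
variation-of-constants formula behind exponential integrators \cite{lu}, which also
yields the instantaneous bound in Proposition~\ref{prop:two}. Either tool could replace
steps (ii) and (iii) of Lim's proof and improve its constants. One would still bound the
position, pass to the speed, and integrate a second time to reach $E_T$, whereas the
identity produces $E_T$ directly. Our treatment of the Euler sampler rests on the known
fact that each step moves straight toward the current denoiser output \cite{chen}.

\noindent{\bf Convexity and marginal preservation.}
Liu, Gong and Liu \cite{liu} show by Jensen's inequality that rectification does not
increase convex transport costs. Applied to the cost $e^{\lambda\|\cdot\|^2}$ with
$0<\lambda<1/2$, their argument offers another route to exponential tails, with the
advantage of constants uniform in time. It needs the exact posterior weights and the
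theorem that the ODE has the same marginals as the interpolant, which rests on uniqueness
for the continuity equation. Our proof needs neither.

\noindent{\bf Completing the square.}
The function $\|z\|^2/(1-t)$ is the least energy needed to travel from $z$ at time $t$ to
the origin at time $1$. Adding the derivative of such a value function to the running
cost to form a perfect square is the usual verification argument of linear-quadratic
control \cite{liberzon}. For rectified flow that square happens to be
$\|\bar x_t\|^2/(1-t)^2$. We have not seen this used to bound the energy of FM samplers.

\section{Proof of Theoretical Results}
\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Divide \eqref{eq:ode} by $1-t$ and square:
\[
    \frac{\|\bar x_t\|^2}{(1-t)^2}
    =\|\dot z_t\|^2+\frac{2\,z_t\cdot\dot z_t}{1-t}+\frac{\|z_t\|^2}{(1-t)^2}
    =K_t+\frac{d}{dt}\,\frac{\|z_t\|^2}{1-t}.
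\]
Since $\|\bar x_t\|\le M$, integration gives, for all $t\in[0,T]$,
\begin{equation}
\label{eq:balance}
    E_t+\frac{\|z_t\|^2}{1-t}\le\|X_0\|^2+\frac{t}{1-t}\,M^2.
\end{equation}
Keeping only the first term on the left gives the bound on $E_T$ in \eqref{eq:path}.
Keeping only the second gives the bound on $K_t$, because
$(1-t)^2K_t=\|\bar x_t-z_t\|^2\le2M^2+2\|z_t\|^2$. Finally, Markov's inequality gives, for
every $s\in\R$,
\begin{equation}
\label{eq:markov}
    \PP(\|X_0\|^2\ge s)\le e^{-s/4}\,\EE e^{\|X_0\|^2/4}
    =e^{-s/4}\int_{\R^d}\frac{e^{-\|x\|^2/4}}{(2\pi)^{d/2}}\,dx
    =2^{d/2}e^{-s/4}.
\end{equation}
By \eqref{eq:path}, taking $s=\frac{1-t}{2}u-\frac{1+t}{1-t}M^2$ proves (a), and taking
$s=u-\frac{T}{1-T}M^2$ proves (b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}

\begin{proof}
For both samplers, $z$ is absolutely continuous and $\dot z_t=V_t$ almost everywhere. Put
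$\bar x_t:=\kappa z_t+\sigma_tV_t$. For the ODE sampler, and for the Euler sampler at grid
times, this equals $\sum_iw_i(t,z_t)x^{(i)}$. On an Euler step $[t_k,t_{k+1})$ the velocity
is constant, so $\bar x_t$ has derivative $\kappa V_t-\kappa V_t=0$ and is constant too.
Hence $\|\bar x_t\|\le M$ on $[0,T]$ in both cases.

Let $y_t:=z_t-\sigma_tX_0$ and $W_t:=V_t+\kappa X_0$. Then $y_0=0$, $\dot y_t=W_t$ almost
everywhere, and $\kappa y_t+\sigma_tW_t=\bar x_t$ for every $t$. Squaring as before,
\[
    \frac{\|\bar x_t\|^2}{\sigma_t^2}
    =\|W_t\|^2+\frac{d}{dt}\,\frac{\kappa\|y_t\|^2}{\sigma_t}
    \qquad\text{for a.e. }t.
\]
Since $\int_0^t\sigma_s^{-2}\,ds=t/\sigma_t$, we obtain
\[
    \int_0^t\|W_s\|^2\,ds+\frac{\kappa\|y_t\|^2}{\sigma_t}\le\frac{tM^2}{\sigma_t}.
\]
The first term gives $\|W\|_{L^2(0,T)}\le M\sqrt{T/\sigma_T}$. The second gives
$\kappa\|y_t\|\le\sqrt{\kappa t}\,M\le M$, and so
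$\|W_t\|=\|\bar x_t-\kappa y_t\|/\sigma_t\le2M/\sigma_t$. As $V_t=W_t-\kappa X_0$, the two
claims follow from the triangle inequality in $\R^d$ and in $L^2(0,T;\R^d)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:exact}}

\begin{proof}
Let $(F,a)$ be either $(K_t,\kappa)$ or $(E_T,\kappa\sqrt T)$, and let
$S(s):=\PP(\|X_0\|\ge s)$. Proposition~\ref{prop:two} gives a constant $b$ with
$|\sqrt F-a\|X_0\||\le b$. Therefore
\[
    S\!\left(\frac{\sqrt u+b}{a}\right)\le\PP(F\ge u)\le S\!\left(\frac{\sqrt u-b}{a}\right).
\]
Both arguments of $S$ are asymptotic to $\sqrt u/a$, which proves (b). In case (a), the
density of $\|X_0\|$ is proportional to $s^{d-1}e^{-s^2/2}$. By l'H\^opital's rule, $S(s)$
is asymptotic to a positive multiple of $s^{d-2}e^{-s^2/2}$. Thus $\log S(s)\sim-s^2/2$,
and $\log\PP(F\ge u)\sim-u/(2a^2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:affine}}

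\begin{proof}
Let $h_t:=1+\|z_t\|^2$. Then $\|V_t\|\le A_{\max}\|z_t\|+B_{\max}\le L\sqrt{h_t}$, so
$\frac{d}{dt}\log h_t=2\,z_t\cdot V_t/h_t\le2L$ almost everywhere. Hence
$K_t\le L^2h_t\le\Lambda(1+\|X_0\|^2)$, and $E_T$ obeys the same bound because $T\le1$. If
either energy is at least $u\ge2\Lambda$, then
$\|X_0\|^2\ge u/\Lambda-1\ge u/(2\Lambda)\ge1$. The assumed tail bound at
$s=\sqrt{u/(2\Lambda)}$ finishes the proof.
\end{proof}

\end{document}
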